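\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Faster Exact Algorithms for the\\ Train Marshalling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Train Marshalling Problem (TMP), the $n$ railcars of a train, bound for $t$ destinations, have to be grouped by destination on the smallest possible number $k$ of classification tracks. The best previous running time in terms of $t$ is $O(nt2^t)$, due to Falsafain and Tamannaei. We give two deterministic algorithms that return an optimal solution. The first takes $O(n+t2^t)$ time. The second takes $O\big(n\,2^{\varepsilon t}\sum_{i\le k/2}\binom hi\big)$ time for any fixed $\varepsilon>0$, where $h\le t$ is the number of destinations with more than $t^\delta$ railcars and $\delta>0$ depends only on $\varepsilon$. The base of the exponential thus drops below $2$ whenever $k\le(1-\sigma)t$ for a fixed $\sigma>0$, and it can be made arbitrarily close to $1$ whenever $n\le t^{1+o(1)}$. Under the Log-Set Cover Conjecture some restriction is necessary: we show that the base $2$ then cannot be lowered for trains with $k\ge t-1$.
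\end{abstract}

\section{Introduction}
A freight train usually reaches a shunting yard with its destinations mixed. Its railcars roll one at a time onto parallel classification tracks, and the contents of the tracks are then joined, track after track, into an outbound train. The railcars with a common destination form a \emph{block}, and each block has to leave the yard in one piece. The Train Marshalling Problem (TMP) asks for the least number of tracks that makes this possible. We write $n$ for the number of railcars, $t$ for the number of destinations and $k$ for the optimum. One track per destination always suffices, so $k\le t$.

Dahlhaus et al.\ \cite{dahlhaus} proved that the TMP is NP-hard. Beygang et al.\ \cite{beygang} studied lower bounds on $k$ and the online problem. Brueggeman et al.\ \cite{fpt} gave an algorithm with time $2^{O(k)}\mathrm{poly}(n)$ and space $O(n^2k2^{8k})$, which beats $2^t$ when $k/t$ is sufficiently small. Rinaldi and Rizzi \cite{rinaldi} solved the decision version by inclusion-exclusion in $O(nkt^22^t)$ time and polynomial space. The best bound in terms of $t$ that we know of is that of Falsafain and Tamannaei \cite{ft}, whose dynamic programming (DP) algorithm takes $O(nt2^t)$ time and $O(n2^t)$ space.

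Subexponential algorithms for 3-SAT were recently given by OpenAI \cite{openai} and Anthropic \cite{anthropic}. They have led to subexponential algorithms for Set Cover with small sets \cite{cmz,kkn}, Hamiltonicity \cite{kkn} and the traveling salesperson problem (TSP) \cite{gaspers,tsp}. The TMP is a generalized TSP with $n$ cities in $t$ clusters, so these results and the transformation of Noon and Bean \cite{noon} solve it in $2^{o(n)}$ time. Such a bound does not lower the base in $t$, since $n$ may be far larger than $t$.

In this paper, we improve the bound of \cite{ft} in two ways. The first is elementary and makes the dependence on $n$ additive.

\begin{theorem}\label{thm:dp}
An optimal solution of the TMP can be found in $O(n+t2^t)$ time and $O(n+2^t)$ space.
\end{theorem}

The second is our main result. Let $\binom{h}{\le x}=\sum_{0\le i\le x}\binom hi$.

\begin{theorem}\label{thm:main}
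For every $\varepsilon>0$ there are $\delta>0$ and a deterministic algorithm that finds an optimal solution of any TMP instance in time
\[
O\Big(n\binom{h}{\le k/2}2^{\varepsilon t}\Big),
\]
where $h$ is the number of blocks with more than $t^\delta$ railcars. The optimum $k$ need not be known in advance.
\end{theorem}

\begin{corollary}\label{cor}
(a) For every fixed $\sigma\in(0,1)$, instances with $k\le(1-\sigma)t$ can be solved in $O(n\,2^{(1-0.7\sigma^2)t})$ time.

(b) For every $\varepsilon>0$ there is $\delta'>0$ such that instances with $n\le t^{1+\delta'}$ can be solved in $O(2^{\varepsilon t})$ time.
\end{corollary}

The base $2$ therefore survives only for trains in which almost all blocks are large and, at the same time, the trivial solution with $t$ tracks is almost optimal. This exception has a reason. By Theorem~\ref{thm:hard}, a smaller base for trains with $k\ge t-1$ would refute the Log-Set Cover Conjecture of Krauthgamer and Trabelsi \cite{kt}, which the recent algorithms leave open \cite{cmz}.

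The closest work in method is that of Chen, Mao and Zhang \cite{cmz}. They solve Set Cover with sets of sublogarithmic size by first reducing the number of sets and then applying the interpolation method of \cite{openai}. Lemmas~\ref{lem:lists} and~\ref{lem:split} adapt these two tools. An optimal marshalling need not consist of small pieces with cheaply guessable endpoints, however. We show that all but $k+o(t)$ of its blocks lie in such pieces, and we treat the other blocks by meeting in the middle, in the spirit of \cite{halves}. The two methods can be combined because Lemma~\ref{lem:split} decomposes the contribution of the small pieces at every point of the Boolean cube.

The paper is organized as follows. Section~II fixes the notation. Section~III presents the two algorithms. Section~IV compares the bounds and proves the conditional lower bound, and Section~V concludes.

\section{Notations and Problem Statement}
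Let $[N]=\{1,\dots,N\}$. Logarithms are binary. We use a random-access machine with words of $\Theta(t+\log n)$ bits, as is needed to address the table of \cite{ft}. We often use the bound $\binom N{\le x}\le(eN/x)^x$ for $0<x\le N$.

An instance is a triple $(n,t,\cB)$, where $\cB$ is a partition of $[n]$ into $t$ blocks. We use Knuth's formulation of the problem (see \cite{dahlhaus,ft}). For $c\in[n]$ and $\kappa\ge0$, \emph{position} $c+\kappa n$ stands for railcar $c$ on track $\kappa+1$. A solution is an ordering of the blocks, and each block in turn puts its railcars in their earliest positions after the last position used so far. Let $\widehat B=B+n\mathbb Z$. If the last position used is $z$, then $B$ occupies $\widehat B\cap(z,z+n]$ and ends at
\[
f_B(z)=\max\{y\in\widehat B: y\le z+n\}.
\]
The function $f_B$ is nondecreasing, and $f_B(z+n)=f_B(z)+n$. An ordering $B_1,\dots,B_t$ has the \emph{end positions} $z_0=0$ and $z_i=f_{B_i}(z_{i-1})$, and it uses $\lceil z_t/n\rceil$ tracks.

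For $Y\subseteq\cB$, let $F(z,Y)$ be the least final position over all orderings of $Y$, starting from $z$. Then $F(\cdot,Y)$ is also nondecreasing, $F(z+n,Y)=F(z,Y)+n$, and $k=\lceil F(0,\cB)/n\rceil$.

\begin{example}\label{ex}
Let $n=6$, $B_1=\{1,4\}$, $B_2=\{2,5\}$ and $B_3=\{3,6\}$. This ordering has $z_1=4$, $z_2=8$ and $z_3=12$. Railcars $1,4,5$ go to the first track, and railcars $2,3,6$ to the second. Only $B_2$ is spread over two tracks.
\end{example}

\section{Two Exact Approaches to the Train Marshalling Problem}

\subsection{A smaller DP table}
The table of \cite{ft} has an entry for each starting railcar and each set of blocks. Monotonicity makes one entry per set sufficient.

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
We have $F(z,\varnothing)=z$ and, since each $f_B$ is nondecreasing,
\begin{equation}\label{eq:dp}
F(z,Y)=\min_{B\in Y}f_B\big(F(z,Y\setminus\{B\})\big).
\end{equation}
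All values $F(0,Y)$ are thus obtained from at most $t2^t$ evaluations of the functions $f_B$. Tracing the minima back gives an optimal ordering.

To evaluate $f_B$, it suffices by periodicity to find the last element of $\widehat B$ not exceeding a given $z\in[n]$. Cut $[n]$ into $\lceil n/t\rceil$ intervals of length at most $t$. For each interval and each block $B$, store a $t$-bit mask of the railcars of $B$ in the interval, and the last element of $\widehat B$ before the interval. This takes $O(n)$ time and space. A query clears the bits after $z$ in the relevant mask and looks up the highest remaining bit in a table of size $2^t$. If no bit remains, it returns the stored element. Each evaluation takes $O(1)$ time.
\end{proof}

\subsection{Cutting an ordering into links}
We turn to Theorem~\ref{thm:main}. Fix a set of railcars $\{c_1,\dots,c_{p-1}\}$, and put $c_0=0$ and $c_p=n$. We call the indices $0,\dots,p$ \emph{ports}. A \emph{link} from $u$ to $v$ is a triple $(u,Y,v)$ with $0\le u<p$, $1\le v\le p$ and $Y\subseteq\cB$. Its \emph{cost} is the least integer $\kappa\ge0$ with
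\[
F(c_u,Y)\le c_v+\kappa n .
\]
A \emph{plan} consists of one link from each port $u<p$, such that the arcs $(u,v)$ form a path from $0$ to $p$ through all ports, and every block lies in exactly one of the sets $Y$. Its \emph{value} is one plus the total cost of its links. In Example~\ref{ex} with $c_1=4$ and $p=2$, the links $(0,\{B_1\},1)$ and $(1,\{B_2,B_3\},2)$ form a plan of value $2$.

A plan of value $K$ yields an ordering with at most $K$ tracks. Indeed, follow the path and order each set $Y$ so as to attain $F(c_u,Y)$. By induction, on reaching port $v$ the last position used is at most $c_v$ plus $n$ times the cost so far.

Fix $\delta>0$ and an integer $w\ge1$. A block is \emph{heavy} if it has more than $t^\delta$ railcars. A railcar is an \emph{anchor} if its block is not heavy, or if it is the largest element of its block. There are at most $2t^{1+\delta}$ anchors. Given the ports, let $H$ consist of the heavy blocks and the blocks that contain one of $c_1,\dots,c_{p-1}$.

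\begin{lemma}\label{lem:cut}
There is a set of at most $2\lceil t/w\rceil$ anchors and at most one further railcar for which some plan has value $k$ and the following property. Its links can be marked \emph{short}, \emph{left} or \emph{right} so that:
\begin{itemize}
\item each short link has at most $w$ blocks;
\item the left and right links contain only blocks of $H$;
\item the left links contain at most $\lfloor k/2\rfloor+p$ blocks in total, and so do the right links.
\end{itemize}
\end{lemma}
\begin{proof}
Take an optimal ordering and write $z_i=d_i+\lambda_in$ with $d_i\in[n]$, for $i\in[t]$. Call $i$ \emph{regular} if $d_i$ is an anchor. If $i$ is irregular, then $B_i$ is heavy and $d_i<\max B_i$. Railcar $\max B_i$ is placed before position $z_i$, hence on an earlier track. So $B_i$ straddles the boundary between two tracks. Each boundary is straddled by at most one block, so the number $\nu$ of irregular indices is at most $k-1$.

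Divide $[t]$ into $\lceil t/w\rceil$ windows of at most $w$ consecutive indices. In each window that has a regular index, select the first and the last one. If $\nu>0$, select also the $\lceil\nu/2\rceil$th irregular index, and call it $i^*$. Otherwise put $i^*=0$. Use the railcars $d_i$ of the selected indices as $c_1,\dots,c_{p-1}$, and cut the ordering after every selected index. This gives a plan, whose last link may have no blocks.

The link between consecutive selected indices $i<i'$ costs at most $\lambda_{i'}-\lambda_i$. The same holds at the two ends, with $0$ in place of $\lambda_i$ for port $0$ and $k-1$ in place of $\lambda_{i'}$ for port $p$. The value is therefore at most $k$, and by optimality it equals $k$.

Mark the links with at most $w$ blocks as short. A regular index that is not selected lies between two selected indices of its window, so its link is short. In any other link, a regular index can thus only be the selected index that ends the link. All blocks of such a link are in $H$. Mark it left if its indices are at most $i^*$, and right otherwise. Each side has at most $\lceil\nu/2\rceil\le\lfloor k/2\rfloor$ irregular indices and at most $p$ selected ones.
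\end{proof}

We recognize paths by an exterior-algebra form of the matrix-tree theorem; compare \cite{rank}. Take the exterior algebra over $\mathbb Q$ with generators $g_v,\bar g_v$ for $v\in[p]$. Its even part $\mathcal E$ is commutative. Put $g_0=0$ and
\[
\theta_{uv}=(g_v-g_u)\wedge\bar g_v,\qquad
\Theta=\prod_{v\in[p]}(g_v\wedge\bar g_v).
\]

\begin{lemma}\label{lem:path}
Choose one arc $(u,v)$ with $v\in[p]$ from each port $u<p$. The product of the elements $\theta_{uv}$ is $\Theta$ if the arcs form a path from $0$ to $p$ through all ports, and is $0$ otherwise.
\end{lemma}
\begin{proof}
If two arcs enter the same port $v$, then $\bar g_v$ is repeated and the product vanishes. Otherwise the arcs form a path from $0$ to $p$ and possibly some cycles, which may be loops. The vectors $g_v-g_u$ on a cycle sum to zero, so again the product vanishes. If there is no cycle, multiply along the path. When $(u,v)$ is reached, $g_u$ is zero or already present, so this arc contributes $g_v\wedge\bar g_v$.
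\end{proof}

We shall compute in $\cA=\mathcal E[\xi,\zeta]/(\xi^t,\zeta^{t+1})$, where $\xi$ records cost and $\zeta$ counts blocks. We shall have $p=O(t/\log t)$, and all rational numbers will have $\mathrm{poly}(t)$ bits. An operation in $\cA$ then takes $2^{o(t)}$ time, and we assume this in Lemmas~\ref{lem:split} and~\ref{lem:halves}.

\subsection{Reducing the number of short links}
The next lemma is an algebraic version of the sparsification in \cite{cmz,kkn}. Selecting partial solutions by linear independence is the rank-based approach of \cite{rank}, which is used for a similar purpose in \cite{tsp}. We need the following fact \cite[Lemma~3.4]{cmz}.

\emph{Let a $j$-uniform hypergraph on $[M]$ have $E$ edges, where $0<E\le\binom bj$ and $b\ge j$ is an integer. In time $E\cdot\mathrm{poly}(M)$ one can compute at most $E$ subsets of $[M]$, each of size at most $b$, such that every set of at least $j$ vertices all of whose $j$-subsets are edges is contained in one of them.}

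\begin{lemma}\label{lem:lists}
Let $G_1,\dots,G_M$ be elements of a commutative $\mathbb Q$-algebra with $G_i^2=0$, and write $G_J=\prod_{i\in J}G_i$. Let $1\le j\le V$. Suppose that all $G_J$ with $|J|\le j$ lie in a space of dimension at most $V$, and that the coordinates of each can be computed in $\mathrm{poly}(V,M)$ time. Then in $\mathrm{poly}(V,M)$ time one can compute at most $(j+1)V$ subsets of $[M]$, called \emph{lists}, each of size at most $j\lceil V^{1/j}\rceil$, with the following property. If $\Lambda$ is a linear functional and $\Lambda(G_J)\ne0$ for some $J\subseteq[M]$, then some list contains a set $J'$ with $|J'|=|J|$ and $\Lambda(G_{J'})\ne0$.
\end{lemma}
\begin{proof}
Give $J$ the weight $\sum_{i\in J}2^i$. Call $J$ \emph{standard} if $G_J$ is not in the span of the products $G_{J'}$ over lighter sets $J'$ of the same size. Among the sets of a given size with $\Lambda(G_J)\ne0$, the lightest is standard. It suffices to cover all standard sets by lists.

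Every subset $I$ of a standard set $J$ is standard. Otherwise, write $G_I$ as a combination of products $G_{I'}$ over lighter sets of the same size, and multiply by $G_{J\setminus I}$. The terms in which $I'$ meets $J\setminus I$ vanish. The others correspond to sets $I'\cup(J\setminus I)$ of size $|J|$ that are lighter than $J$, a contradiction.

For each $i\le j$, the products of the standard $i$-sets are linearly independent, so there are at most $V$ such sets. To find them, form all one-element extensions of the standard $(i-1)$-sets, scan them by increasing weight, and keep those whose products are independent of the products already kept.

Output each standard set of size less than $j$ as a list. If there are standard $j$-sets, apply the quoted fact to their hypergraph with $b=j\lceil V^{1/j}\rceil$. This is allowed because $\binom bj\ge(b/j)^j\ge V$. The resulting lists cover all remaining standard sets.
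\end{proof}

\subsection{Splitting a sparse product}
A function $\varphi:\{0,1\}^t\to\cA$ is \emph{$(r,\varepsilon)$-split} if
\[
\varphi(x)=\varphi_1(x|_{V_1})\cdots\varphi_r(x|_{V_r})
\]
for a partition of the variables into parts $V_1,\dots,V_r$ of size at most $\varepsilon t$. It is represented by the partition and the tables of the $\varphi_i$. For a set $T$ of variables, $x^T$ denotes their product.

The mechanism of the next lemma is due to \cite{openai}; see the accounts in \cite[Section~2.3]{cmz} and \cite[Remark~9]{gaspers}. Once a few linear measurements are fixed, a flip of many bits can be replaced by a combination of flips of few bits. Interpolating parity on the middle weights also appears in \cite{aw}. We need a pointwise statement, and we prove it in full.

\begin{lemma}\label{lem:split}
For every $\varepsilon\in(0,1)$ there are $\eta>0$ and an integer $r$ such that the following holds for large $t$. Let $w\le t^{1/4}$. Suppose we are given at most $3t/w$ multilinear polynomials $P_u\in\cA[x_1,\dots,x_t]$ of degree at most $w$, with at most $t^{1+\eta}/w$ monomials in total, whose coefficients have integer coordinates of $\mathrm{poly}(t)$ bits. Then in time $2^{\varepsilon t}$ one can write $\prod_uP_u$, as a function on $\{0,1\}^t$, as a sum of at most $2^{\varepsilon t}$ functions that are $(r,\varepsilon)$-split.
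\end{lemma}
\begin{proof}
Let $\lambda=\lceil\log(4/\varepsilon)\rceil$ and $r=2^\lambda$. Choose $\beta\in(0,1/(7\lambda))$ so small that $(er/(7\beta\lambda))^{7\beta\lambda}\le2^{\varepsilon/6}$, and put $\eta=\beta^2/10<0.1$. Further, put
\begin{gather*}
Q=\Big\lfloor\frac{\log t}{10\lambda}\Big\rfloor,\qquad m=\lambda Q,\qquad D=2^m,\\
\rho=\lceil\beta m\rceil,\qquad q=\lfloor7\beta\lambda t\rfloor.
\end{gather*}
Then $t^{0.1}/r<D\le t^{0.1}$ and $\binom{rt}{\le q}\le2^{\varepsilon t/6}$.

\emph{Step 1: bounding the degrees.}
An \emph{incidence} is a pair of a factor $P_u$ and a variable that occurs in it. There are at most $t^{1+\eta}$ incidences, so at most $t^{0.85}$ factors contain more than $t^{1/4}$ variables. Expand these factors into monomials. This gives $2^{o(t)}$ products, which we treat separately, and now every factor has at most $t^{1/4}$ variables. Call a variable \emph{frequent} if it occurs in more than $t^{1/4}$ factors. There are at most $t^{0.85}$ frequent variables. Let $I$ be the set of incidences of the other variables.

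\emph{Step 2: labels and packets.}
Give the variables and the factors uniform, $4$-wise independent labels in $\mathbb F_2^m$. Let $N_a$ count the variables with label $a$. Let $N_{ab}$ count the incidences in $I$ of \emph{type} $(a,b)$, meaning that the variable has label $a$ and the factor has label $b$. An incidence in $I$ shares its variable or factor with at most $2t^{1/4}$ incidences, itself included, and its type is independent of the type of any other incidence. Hence
\[
\sum_a\mathrm{Var}\,N_a+\sum_{a,b}\mathrm{Var}\,N_{ab}\le t+2t^{1/4}|I|\le t^{1.4}.
\]
So for some labeling, all $N_a$ and $N_{ab}$ are within $t^{0.7}$ of their means $t/D$ and $|I|/D^2$. We find one by searching a $4$-wise independent sample space of polynomial size.

A \emph{packet with shift $s\in\mathbb F_2^m$} consists of one incidence of type $(a,a+s)$ for each $a\in\mathbb F_2^m$. For each shift, form $\min_{a,b}N_{ab}$ disjoint packets. There are at most $|I|/D$ packets, and at most $2t^{0.7}D^2\le2t^{0.9}$ incidences of $I$ are left over.

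\emph{Step 3: measurements.}
Identify vectors of $\mathbb F_2^m$ with subsets of $[m]$. Consider a packet with shift $s$. Let $X(a)$ be its variable with label $a$, and let $\widehat X(S)=\sum_a(-1)^{S\cdot a}X(a)$. Call $S$ \emph{bad} if $|S\cap s|$ differs from $|s|/2$ by more than $\rho$. By Hoeffding's inequality, the fraction of bad sets is at most
\[
2e^{-2\rho^2/m}\le2D^{-2\beta^2}=O(t^{-2\eta}).
\]

Let $\pi$ be the polynomial of least degree with $\pi(i)=(-1)^i$ at all integers $i$ within distance $\rho$ of $|s|/2$. It has degree at most $2\rho$. By Newton's interpolation formula, its values on $\{0,\dots,m\}$ are integers of magnitude $2^{O(m)}$. Since $\pi(|S\cap s|)$ has degree at most $2\rho$ in the bits of $S$, its Fourier expansion has the form
\[
\pi(|S\cap s|)=\sum_{|d|\le2\rho}\omega_d(-1)^{S\cdot d},\qquad D\omega_d\in\mathbb Z.
\]
The difference $\Delta(S)=(-1)^{S\cdot s}-\pi(|S\cap s|)$ vanishes unless $S$ is bad. Fourier inversion therefore gives, for every $b$,
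\begin{multline}\label{eq:local}
X(b+s)=\sum_{|d|\le2\rho}\omega_dX(b+d)\\
+\frac1D\sum_{S\text{ bad}}(-1)^{S\cdot b}\Delta(S)\widehat X(S).
\end{multline}
The left-hand side is the variable of the incidence in this packet whose factor has label $b$.

The \emph{measurements} are the following linear forms: the frequent variables, the variables of the leftover incidences, and $\widehat X(S)$ for every packet and each of its bad sets $S$. There are $O(t^{1-\eta})$ of them, and on $\{0,1\}^t$ they take integer values in $[-D,D]$. So the vector $\mathcal M(x)$ of all measurements lies in an explicit set of size $2^{o(t)}$.

Fix a vector $\mu$ in this set. In every factor, replace each variable by an affine form, as follows. For a frequent variable or a leftover incidence, use the corresponding entry of $\mu$. For an incidence in a packet, use the right-hand side of \eqref{eq:local}, with each $\widehat X(S)$ read from $\mu$. This preserves the value of the factor whenever $\mathcal M(x)=\mu$. Afterwards, a factor contains only variables whose labels are within Hamming distance $2\rho$ of its own.

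\emph{Step 4: choosing a partition.}
Divide the $m$ coordinates into $Q$ groups of size $\lambda$, and introduce indeterminates $y_1,\dots,y_Q$. In each affine form, multiply each variable by those $y_j$ for which its label differs from the label of the factor on group $j$. Denote the resulting factors by $\widetilde P_u$, and write
\[
\prod_u\widetilde P_u=\sum_{\mathbf e}\Phi_{\mu,\mathbf e}(x)\,y^{\mathbf e}.
\]
Setting all $y_j=1$ shows that, on $\{0,1\}^t$,
\begin{equation}\label{eq:sum}
\prod_uP_u(x)=\sum_{\mu,\mathbf e}\mathbf 1[\mathcal M(x)=\mu]\,\Phi_{\mu,\mathbf e}(x).
\end{equation}
Each affine form has degree at most $2\rho$ in $y$, and the degrees of the $P_u$ sum to at most $3t$. So the entries of $\mathbf e$ sum to at most $6\rho t$, and there are $2^{O(\log^2t)}$ relevant vectors $\mathbf e$. For large $t$ we have $6\rho t/Q\le7\beta\lambda t$, so each of them has an entry $e_j\le q$.

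Fix $\mu$, $\mathbf e$ and such a $j$. Sort the variables and the factors into $r$ classes by the restriction of their labels to group $j$. The set $V_i$ of variables in class $i$ has size at most $t/r+Dt^{0.7}\le\varepsilon t/3$. Let $\Psi_i$ be the product of the factors $\widetilde P_u$ in class $i$. Every occurrence in $\Psi_i$ of a variable outside $V_i$ carries a factor $y_j$. Since all variables are Boolean, we can write
\[
\Psi_i=\sum_{\mathbf e',T}\psi_{i,\mathbf e',T}(x|_{V_i})\,x^Ty^{\mathbf e'},
\]
where $T\cap V_i=\varnothing$ and $|T|\le e'_j$. Let $\mathcal M_i$ be the part of the linear map $\mathcal M$ that involves $V_i$. The summand of \eqref{eq:sum} for $(\mu,\mathbf e)$ is then the sum of the functions
\[
\prod_{i=1}^r\mathbf 1[\mathcal M_i(x|_{V_i})=\mu_i]\;\psi_{i,\mathbf e^i,T_i}(x|_{V_i})\;x^{T_i}
\]
over all choices with $\sum_i\mu_i=\mu$, $\sum_i\mathbf e^i=\mathbf e$ and $\sum_i|T_i|\le q$. Each of these functions is $(r,\varepsilon)$-split, because a monomial factors over any partition.

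\emph{Step 5: the cost.}
Since $r$ is constant, the total number of functions is $2^{o(t)}\binom{rt}{\le q}\le2^{\varepsilon t/6+o(t)}$. To tabulate one of them, fix an assignment to $V_i$ and multiply out $\Psi_i$ as a multilinear polynomial in the other variables, modulo $y_j^{q+1}$. Every intermediate polynomial has at most $2^{\varepsilon t/6+o(t)}$ monomials, so this takes $2^{\varepsilon t/3+o(t)}$ time per assignment. There are at most $2^{\varepsilon t/3}$ assignments per class. The total time is $2^{5\varepsilon t/6+o(t)}\le2^{\varepsilon t}$. All numbers have denominators dividing $D^{3t}$ and numerators of $\mathrm{poly}(t)$ bits.
\end{proof}

A split function can be summed against two dense polynomials without multiplying them together.

\begin{lemma}\label{lem:halves}
Let $P_{\rm L},P_{\rm R}$ be multilinear polynomials over $\cA$ of degree at most $\ell$ in a subset $H$ of the variables, given by their coefficients. Let $\varphi$ be $(r,\varepsilon)$-split, with $r$ constant. Then
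\[
\sum_{x\in\{0,1\}^t}(-1)^{t-|x|}P_{\rm L}(x)P_{\rm R}(x)\varphi(x)
\]
can be computed in time $\binom{|H|}{\le\ell}2^{3\varepsilon t+o(t)}$.
\end{lemma}
\begin{proof}
Let $H_i=H\cap V_i$, and identify assignments with sets. For $S,S'\subseteq H_i$ compute
\[
W_i[S,S']=\sum_{S\cup S'\subseteq T\subseteq V_i}(-1)^{|V_i\setminus T|}\varphi_i(T).
\]
This takes $O(2^{3\varepsilon t})$ operations. The required sum is the bilinear form $W_1\otimes\dots\otimes W_r$, evaluated on the coefficient vectors of $P_{\rm L}$ and $P_{\rm R}$.

Group the monomials of each polynomial by their degrees in $H_1,\dots,H_r$. There are $t^{O(r)}$ pairs of groups. Fix a pair, with degrees $(d_i)$ and $(d'_i)$. Apply the corresponding submatrices of the $W_i$ to the first coefficient vector one at a time, and finally take the inner product with the second. Applying $W_i$ multiplies the length of the vector by $\binom{|H_i|}{d'_i}/\binom{|H_i|}{d_i}$. We first process the indices for which this ratio is at most $1$. Then no intermediate vector is longer than both the first and the last one, and these have length at most $\binom{|H|}{\le\ell}$. Each new entry costs $O(2^{\varepsilon t})$ operations.
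\end{proof}

\subsection{The main algorithm}
Fix $\varepsilon_0\in(0,1)$, and take $\eta$ and $r$ from Lemma~\ref{lem:split} for $\varepsilon_0$. Choose $\gamma\in(0,1/2)$ with $(e/\gamma)^\gamma\le2^{\varepsilon_0}$, and put
\[
\chi=\frac{\eta}{2\log(e/\gamma)},\qquad w=\lceil\chi\log t\rceil,\qquad\delta=\varepsilon_0\chi.
\]
If $t$ is below a constant depending on $\varepsilon_0$, we use Theorem~\ref{thm:dp}. Otherwise we run Algorithm~\ref{alg}, whose steps are specified in the proof below. Note that $p\le2\lceil t/w\rceil+2\le3t/w$.

\begin{algorithm}
\caption{Finding an optimal ordering of the blocks.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A TMP instance $(n,t,\cB)$;
\Statex \textbf{Output:} An ordering that uses $k$ tracks;
\For{$K=1$ \textbf{to} $t$}
\For{each set of at most $2\lceil t/w\rceil$ anchors and at most one further railcar, and each marking of the ports $0,\dots,p-1$ as short, left or right}
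\For{each list of short links given by Lemma~\ref{lem:lists}}
\State Count the admissible plans of value $K$;
\If{there is one}
\State Extract it and \textbf{return} its ordering;
\EndIf
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We tabulate the functions $f_B$ in $O(nt)$ time, and use one variable $x_B$ per block. Fix $K$, the ports and their marking, and let $\ell=\lfloor K/2\rfloor+p$.

\emph{The lists.}
A short link is a link from a short port with at most $w$ blocks. There are $2^{O(\log^2t)}$ short links, and \eqref{eq:dp} gives their costs. Introduce indeterminates $\tau_0,\dots,\tau_{p-1}$. To any link $(u,Y,v)$ of cost $\kappa$ assign the element $G=\theta_{uv}\xi^\kappa\tau_ux^Y$ of
\[
\mathcal E[\xi,\tau,x]/(\xi^t,\ \text{all }\tau_u^2,\ \text{all }x_B^2).
\]
By Lemma~\ref{lem:path}, a set $J$ of links is a plan of value $K$ exactly when $G_J$ has a nonzero coefficient at
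\begin{equation}\label{eq:top}
\Theta\,\xi^{K-1}\tau_0\cdots\tau_{p-1}\,x^{\cB}.
\end{equation}
Apply Lemma~\ref{lem:lists} to the short links with $j=\lfloor\gamma t/w\rfloor$. A product of at most $j$ of them has degree at most $\gamma t$ in $x$, so we can take
\[
V=8^p\,t\,(e/\gamma)^{\gamma t}\le2^{\varepsilon_0t+o(t)}.
\]
Since $p/j=O(1)$, we have
\[
\frac{\log V}{j}=O(1)+(1+o(1))\,w\log\frac e\gamma=\Big(\frac\eta2+o(1)\Big)\log t.
\]
Thus every list has at most $t^{1+\eta}/w$ links.

Given a list, the \emph{candidates} of a short port are the links from it in the list. The candidates of a left or right port $u$ are all links $(u,Y,v)$ with $Y\subseteq H$ and $|Y|\le\ell$. Recurrence \eqref{eq:dp} gives the costs of the latter in $\binom{|H|}{\le\ell}\mathrm{poly}(t)$ time. A plan is \emph{admissible} if it uses only candidates, its links from left ports have at most $\ell$ blocks in total, and so do its links from right ports.

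\emph{Correctness.}
No plan has value less than $k$. For $K=k$, take the ports and the plan of Lemma~\ref{lem:cut}, and mark each port $u<p$ like the link that leaves it. Let $J$ be the set of short links of this plan and $J_0$ the set of its other links. Let $\Lambda(G)$ be the coefficient of \eqref{eq:top} in $GG_{J_0}$. Then $\Lambda(G_J)\ne0$, so some list contains a set $J'$ with $\Lambda(G_{J'})\ne0$. The set $J'\cup J_0$ is an admissible plan of value $k$. The algorithm therefore stops at $K=k$, with an optimal ordering.

\emph{Counting.}
For each port $u<p$, sum over its candidates to define
\[
P_u=\sum_{(u,Y,v)}\theta_{uv}\,\xi^{\mathrm{cost}(u,Y,v)}\,\zeta^{|Y|}\,x^Y\in\cA[x].
\]
Let $P_{\rm L}$ be the product of the $P_u$ over the left ports, keeping only the multilinear monomials of degree at most $\ell$. Define $P_{\rm R}$ in the same way, and let
\[
Z=\sum_{x\in\{0,1\}^t}(-1)^{t-|x|}P_{\rm L}(x)P_{\rm R}(x)\prod_{u\text{ short}}P_u(x).
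\]
The signed sum of a monomial is $1$ if it contains every variable, and $0$ otherwise. A monomial accompanied by $\zeta^t$ has degree $t$, so it survives exactly when it contains each variable once. By Lemma~\ref{lem:path}, the coefficient of $\Theta\xi^{K-1}\zeta^t$ in $Z$ is the number of admissible plans of value $K$.

We obtain $P_{\rm L}$ by trimmed M\"obius inversion \cite{trimmed}. Evaluate each of its factors at the indicator vectors of all $S\subseteq H$ with $|S|\le\ell$, multiply pointwise, and invert the evaluation. The entry at $S$ now collects the choices of links whose sets have union $S$. Keeping its $\zeta^{|S|}$ part leaves the disjoint choices. The family of these sets $S$ is closed under subsets, so both transforms can be done within it, one variable at a time. The same applies to $P_{\rm R}$. This takes $\binom{|H|}{\le\ell}2^{o(t)}$ time.

Next, apply Lemma~\ref{lem:split} to the factors of the short ports, and Lemma~\ref{lem:halves} to each resulting split function. This gives $Z$ in time $\binom{|H|}{\le\ell}2^{4\varepsilon_0t+o(t)}$.

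\emph{Extraction.}
The counting procedure also works after any candidates have been deleted. For each port in turn, repeatedly halve its set of candidates, keeping a half for which the count stays positive. A port has at most $p2^t$ candidates, so $O(t^2)$ counts isolate a plan. Tracing back \eqref{eq:dp} orders the blocks within its links.

\emph{Running time.}
Let $p_0=2\lceil t/w\rceil$. The number of sets of anchors tried is at most
\[
(2e\,t^{1+\delta}/p_0)^{p_0}\le(e\,w\,t^\delta)^{p_0}=2^{2\varepsilon_0t+o(t)}.
\]
There are at most $n+1$ choices for the further railcar, and $3^p=2^{o(t)}$ markings. For each choice, the lists take $2^{O(\varepsilon_0t)}$ time to compute, and there are at most $2^{\varepsilon_0t+o(t)}$ of them. Since $K\le k$, a subset of $H$ with at most $\ell$ elements is the union of at most $k/2$ heavy blocks and at most $2p$ other blocks. Hence
\[
\binom{|H|}{\le\ell}\le\binom h{\le k/2}\binom t{\le2p}=\binom h{\le k/2}2^{o(t)}.
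\]
The total time is $n\binom h{\le k/2}2^{C\varepsilon_0t+o(t)}$ for an absolute constant $C$. Choosing $\varepsilon_0<\varepsilon/C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) By Hoeffding's inequality,
\[
\binom h{\le k/2}\le\binom t{\le(1-\sigma)t/2}\le2^te^{-\sigma^2t/2}\le2^{(1-0.72\sigma^2)t}.
\]
Take $\varepsilon=0.02\sigma^2$ in Theorem~\ref{thm:main}.

(b) Apply Theorem~\ref{thm:main} with $\varepsilon/2$, and let $\delta'=\delta/2$. Then $h\le n/t^\delta\le t^{1-\delta/2}$, so $n2^h=2^{o(t)}$.
\end{proof}

\section{Comparison and a Conditional Lower Bound}
Table~\ref{tab} sets our worst-case bounds beside the earlier ones. The entry for $k\le t/2$ follows from Theorem~\ref{thm:main} and $\binom t{\le t/4}\le1.755^t$. We report no experiments. The constants in Theorem~\ref{thm:main} are very large, so its gain is asymptotic. Both of our algorithms use exponential space, unlike that of \cite{rinaldi}, and the bound of \cite{fpt} remains preferable when $k$ is very small compared with $t$.

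\begin{table}[htb]
\caption{Running times of exact algorithms for the TMP}\label{tab}
\centering\footnotesize
\begin{tabular}{|l|l|l|}
\hline
Approach & Instances & Time\\
\hline
\cite{fpt} (decision) & all & $2^{O(k)}\mathrm{poly}(n)$\\
\cite{rinaldi} (decision) & all & $O(nkt^22^t)$\\
\cite{ft} & all & $O(nt2^t)$\\
\hline
Theorem~\ref{thm:dp} & all & $O(n+t2^t)$\\
Theorem~\ref{thm:main} & all & $O(n\binom h{\le k/2}2^{\varepsilon t})$\\
 & $k\le(1-\sigma)t$ & $O(n2^{(1-0.7\sigma^2)t})$\\
 & $k\le t/2$ & $O(n\,1.76^t)$\\
 & $n\le t^{1+\delta'(\varepsilon)}$ & $O(2^{\varepsilon t})$\\
\hline
\end{tabular}
\end{table}

Set Cover asks whether a given number of sets from a given family can cover a universe of $N$ elements. According to the Log-Set Cover Conjecture \cite{kt}, for every $\varepsilon>0$ there is a constant $C$ such that instances with sets of size at most $C\log N$ cannot be solved in time $2^{(1-\varepsilon)N}$ times a polynomial in the input size.

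\begin{theorem}\label{thm:hard}
Suppose there is $\varepsilon\in(0,1)$ such that, for every constant $c$, TMP instances with $n\le t^c$ and $k\ge t-1$ can be solved in $O(2^{(1-\varepsilon)t})$ time. Then the Log-Set Cover Conjecture is false.
\end{theorem}

The proof passes through a covering problem. Consider a line of \emph{cells}, each of which allows some of the $t$ destinations and forbids the others. Assume that each cell forbids some destination, and that each destination is forbidden somewhere. A \emph{cover} assigns to each destination a possibly empty run of consecutive cells that allow it, so that every cell lies in some run. We turn the line into a train by replacing each cell with $t$ repetitions of the list of destinations that it forbids.

\begin{lemma}\label{lem:cells}
For $m\ge1$, this train has $k\le t-m$ if and only if $m$ copies of the line, placed side by side, have a cover.
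\end{lemma}
\begin{proof}
Given an ordering, put $y_i=z_i-in$. Then $y_0=0$ and $y_i=\max\{y\in\widehat B_i:y\le y_{i-1}\}$. The ordering uses at most $t-m$ tracks exactly when $y_t\le-mn$. We claim that such an ordering exists if and only if the integers in $(-mn,0]$ can be covered by intervals $I_B$, one for each block, with $I_B\cap\widehat B=\varnothing$.

Given the ordering, take $I_{B_i}=(y_i,y_{i-1}]$. Conversely, as long as $y_{i-1}>-mn$, choose $B_i$ with $y_{i-1}\in I_{B_i}$. Then $y_i$ lies to the left of $I_{B_i}$, so no block is chosen twice. Append the unused blocks at the end. This proves the claim.

A cover of the cells clearly gives such intervals. Conversely, let the intervals be given, and consider a cell that forbids $g$ destinations. The interval of each of them contains at most $g-1$ of the $tg$ railcars of this cell. So the cell is also met by the interval of a destination that it allows. An interval that meets two cells contains all cells between them, and those cells must allow its destination. Hence the cells that meet $I_B$ and allow $B$ form a run, and these runs are a cover.
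\end{proof}

In particular, the first part of this proof shows that $k\le t-1$ holds exactly when some permutation of the destinations is not a subsequence of the train. Uzna\'nski \cite{uznanski} proved that this question is NP-complete. We need a reduction with only $N+o(N)$ destinations.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix $C$, and consider a Set Cover instance with large $N$ and sets of size at most $w=\lceil C\log N\rceil$.

\emph{Reduction to polynomially many sets.}
Make the sets of a cover disjoint and group them greedily. This partitions the universe into $s\le N/w+1$ nonempty parts of size at most $2w$. Enumerate $s$, the sizes $n_i$ of the parts, and the numbers $b_i\le2w$ of sets used for them, subject to $\sum n_i=N$ and to $\sum b_i$ being within the budget. There are $2^{o(N)}$ choices. Let $\mathcal F_i$ consist of the $n_i$-element sets that can be covered by at most $b_i$ input sets. A DP over the sets of size at most $2w$ finds these families. The answer is yes exactly when, for some choice, there are pairwise disjoint sets $X_i\in\mathcal F_i$, $i\in[s]$.

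Apply Lemma~\ref{lem:lists} to the elements $\tau_ix^X$ with $X\in\mathcal F_i$, where all indeterminates have square zero. Take $j=\lfloor\gamma N/(2w)\rfloor$ and $V=2^s(e/\gamma)^{\gamma N}$, and let $\Lambda$ be the coefficient of the product of all indeterminates. For a small enough constant $\gamma>0$, the number of lists and the time to compute them are at most $2^{\varepsilon N/4}$. Each list has size $N^{O(1)}$. Treating the lists separately, we may assume that $1\le|\mathcal F_i|\le b^d$, where $b=\lceil\sqrt N\rceil$ and $d\ge1$ is a constant. Index each family as $X_{i,\mathbf a}$ with $\mathbf a\in[b]^d$, repeating sets if necessary.

\emph{The line of cells.}
For $i\in[s]$ and each word $\mathbf a$ over $[b]$ of length at most $d$, we define a \emph{region} $R(i,\mathbf a)$ of \emph{level} $|\mathbf a|+1$. If $|\mathbf a|=d$, the region has one cell for each element of $X_{i,\mathbf a}$. Otherwise it is the concatenation
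\[
\Gamma_0\;R(i,\mathbf a1)\;\Gamma_1\;R(i,\mathbf a2)\cdots R(i,\mathbf ab)\;\Gamma_b,
\]
where the \emph{guards} $\Gamma_0,\dots,\Gamma_b$ are new cells. The line is the concatenation of the $s$ regions of level $1$.

Enumerate nonnegative integers $m_{l,v}$, for $l\in[d]$ and $v\in[b]$, with $\sum_vm_{l,v}=s$ for each $l$. There are at most $(s+1)^{db}=2^{o(N)}$ choices. For each choice we create the following destinations.
\begin{itemize}
\item Each element of the universe is a destination, allowed only in the cells created for it.
\item There are $m_{l,v}$ \emph{left selectors} and $m_{l,v}$ \emph{right selectors} of level $l$ and value $v$. In every region $R(i,\mathbf a)$ of level $l$, the left ones are allowed in all cells before $R(i,\mathbf av)$, and the right ones in all cells after it. They are forbidden elsewhere.
\end{itemize}
Each cell allows at most one element. The guards of level $1$ forbid all elements, the first of them forbids all right selectors, and the last forbids all left selectors. So Lemma~\ref{lem:cells} applies. The train has $t=N+2ds=N+o(N)$ destinations and $N^{O(1)}$ railcars.

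\emph{Disjoint sets give a cover.}
Suppose that the sets $X_{i,\mathbf a_i}$ are pairwise disjoint. Let $m_{l,v}$ count the words $\mathbf a_i$ whose $l$th letter is $v$. For each $i$ and $l$, take one left and one right selector whose value is the $l$th letter of $\mathbf a_i$. In the level-$l$ region containing $R(i,\mathbf a_i)$, they cover everything except the subregion containing $R(i,\mathbf a_i)$. The elements cover the remaining cells, one cell each.

\emph{A cover gives disjoint sets.}
We show by induction on $l\le d+1$ that for each $i$ some region $R(i,\mathbf a)$ of level $l$ meets the run of no selector of lower level. We fix one such region for each $i$ and call it \emph{active}. The case $l=1$ is trivial.

Suppose this holds for some $l\le d$. The run of a level-$l$ selector lies within one level-$l$ region, because left selectors are forbidden in its last guard and right selectors in its first. The first guard of an active region must be covered by a left selector of level $l$, and its last guard by a right selector of level $l$. There are $s$ active regions and $s$ selectors of each kind. So the $i$th active region $R(i,\mathbf a)$ receives exactly one of each, with values $v_i$ and $v'_i$, say. Its guard $\Gamma_{v_i}$ forbids the left selector, so it is covered by the right one, which forces $v'_i\le v_i$. Since
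\[
\sum_iv_i=\sum_vv\,m_{l,v}=\sum_iv'_i,
\]
we have $v'_i=v_i$ for all $i$. Thus $R(i,\mathbf av_i)$ meets no selector of level at most $l$, which completes the induction.

The active regions of level $d+1$ are covered by elements alone. Guards separate these regions, so no element serves two of them. Their sets are therefore pairwise disjoint.

\emph{Conclusion.}
Two copies of the line have no cover, since the first guards of their $2s$ regions of level $1$ need distinct left selectors of level $1$. By Lemma~\ref{lem:cells}, every constructed train has $k\ge t-1$, and one of them has $k=t-1$ exactly when the Set Cover answer is yes. Up to a polynomial in the input size, the total time is
\[
2^{\varepsilon N/4+(1-\varepsilon)N+o(N)}=O(2^{(1-\varepsilon/2)N}).
\]
The saving $\varepsilon/2$ does not depend on $C$, which contradicts the conjecture.
\end{proof}

\section{Conclusions}
We have reduced the time bound for the TMP from $O(nt2^t)$ to $O(n+t2^t)$ on all instances. We have also lowered the base of the exponential whenever the optimum saves a constant fraction of the $t$ tracks, or a constant fraction of the blocks have size $t^{o(1)}$. The gain comes from the fact that a block ends at an anchor unless it is both heavy and spread over two tracks. For trains with $k\ge t-1$, the base $2$ is optimal under the Log-Set Cover Conjecture. It remains open whether the TMP can be solved in $2^k\,\mathrm{poly}(n)$ time.

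\end{document}
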